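# A One-Potential Proof of Global Convergence for Cascade Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Liu, Yang, Zhang, and Lei that cascade optimization finds the global minimizer of a non-convex MAP loss to any precision. The assumptions, the algorithm, and its constants are unchanged. The proof rests on one potential, the squared distance to the minimizer plus a multiple of the loss gap, which contracts at every gradient step. This single inequality gives the convergence rate and keeps the iterates where the local assumption applies. It replaces the Polyak–Łojasiewicz inequality, the conversion from loss to distance, and the confinement estimate of the original proof.

## 1 Introduction

In an inverse problem, one observes

$$y=f(x)+e$$

for a known operator $f$ and noise $e$, and wants to recover the signal $x$. With a generative prior, the usual estimate minimizes a data-fit term plus $\lambda$ times a non-convex regularizer (Bora et al., 2017). The cascade optimization of Liu et al. (2022) starts from the known solution at $\lambda=0$ and raises $\lambda$ to a target $\Lambda$ in small increments, running gradient descent after each one. Their main theorem states that, under three assumptions, the output lies within $\varepsilon$ of the global minimizer.

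The difficulty lies inside a single stage. The gradient is bounded below only on a ball around the minimizer, and without convexity a step that lowers the loss need not move toward the center. The original proof therefore interleaves two arguments. While the iterates remain in the ball, the loss decays. Since the loss has decayed, the next iterate remains in the ball. This suggests a question.

**Question.** Is there one quantity that controls the distance to the minimizer and contracts at every step?

We show that there is. Our contributions are the following.

- We prove the theorem at full strength by showing that one potential contracts. The only analytic tool is the first-order Taylor bound.
- As a by-product, a different weight in the potential reduces the sufficient number of stages from $O(1+\kappa^2\Lambda C/\delta)$ to $O(1+\sqrt\kappa\,\Lambda C/\delta)$. Here $\kappa=L\sigma$, and $L,\sigma,\delta,C$ are the constants in the assumptions.

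Section 2 reviews earlier work, and Section 3 recalls the algorithm. Section 4 states the theorem and compares the two proofs, and Section 5 concludes. Appendix A contains the complete proof. Appendices B and C give extensions on which the proof does not depend.

## 2 Related Works

### 2.1 Tracking a Path of Minimizers

The theorem proved here is Theorem 1 of Liu et al. (2022), whose proof is the closest earlier work. Liu et al. (2023) restate the result for more general forward operators, with the same proof outline. We know of no proof by other authors.

Warm starting along a path of problems is the classical idea of continuation. Song et al. (2019) use it to track a unique, Lipschitz path of global minimizers of piecewise quadratic losses. Gargiani et al. (2020) analyze a stochastic version under a Polyak–Łojasiewicz (PL) condition imposed whenever the expected loss gap is small. Our induction over stages is the standard one, and it is the same as in Liu et al. (2022).

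### 2.2 Local Convergence and Potential Functions

Assumption 2 below is an error bound in the sense of Luo and Tseng (1993). The familiar way to use it is to derive the PL inequality (Karimi et al., 2016) and then obtain geometric decay of the loss (Polyak, 1963). When such a condition holds only locally, an additional capture argument keeps the iterates near the minimizer, often by bounding the length of their path (Attouch et al., 2013; Rebjock and Boumal, 2023).

Potentials that add a squared distance to a loss gap are standard in convex optimization; see Bansal and Gupta (2019). So is proving their decrease by combining inequalities between the iterates and the minimizer (Taylor et al., 2018). In a non-convex setting, Oymak and Soltanolkotabi (2019) control a sum of the distance from the initialization and the square root of the loss, alongside a separate decay estimate for the loss. We borrow the idea of a mixed potential from these works. What we add is a direct contraction under the local error bound, with constants good enough for the cascade algorithm.

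## 3 Methodology

### 3.1 Preliminaries

Let $G:\mathbb R^n\to\mathbb R^n$ be an invertible generative model with density $p_G$. The MAP loss and its global minimizer are

$$\mathcal L_{\rm MAP}(x;\lambda)=\|y-f(x)\|^2-\lambda\log p_G(x),\qquad \hat x(\lambda)=\arg\min_x\mathcal L_{\rm MAP}(x;\lambda).$$

Norms are Euclidean, and gradients are taken in $x$. The original theorem concerns denoising, where $f$ is the identity and $\hat x(0)=f^{-1}(y)=y$. Our proof does not use the form of the loss. It uses only the assumptions of Section 4 and the fact that the algorithm starts at $\hat x(0)$.

### 3.2 Cascade Optimization

Algorithm 1 is the method of Liu et al. (2022), with the constants as printed in Liu et al. (2023, Algorithm 1). The bracket $[t]$ may be read as either the floor or the ceiling, since we use only $[t]+1\ge t$.

> **Algorithm 1** (cascade optimization for $x$).
>
> **Input:** positive numbers $\Lambda,L,\sigma,\delta,C,\varepsilon$.
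>
> 1. Set $x^{(0)}=\hat x(0)=f^{-1}(y)$ and
> $$\mu=\frac1{2L\sigma^2},\qquad \delta_0=\min\Big\{\delta,\ \frac{\mu\,\delta}{\sqrt{2(L-\mu)L}}\Big\},\qquad N=\Big[\frac{2\Lambda C}{\delta_0}\Big]+1.$$
> 2. For $i=1,\dots,N$:
>    - Set $\lambda_i=i\Lambda/N$. Set $\eta_i=\delta_0$ if $i<N$, and $\eta_N=\varepsilon$.
>    - Set $K_i=\max\Big\{0,\ \Big[\dfrac{2\log(2\delta/\eta_i)}{\log(L/(L-\mu))}\Big]+1\Big\}$.
>    - Obtain $x^{(i)}$ from $x^{(i-1)}$ by $K_i$ steps of $x\mapsto x-\frac1L\nabla\mathcal L_{\rm MAP}(x;\lambda_i)$.
> 3. Return $x^{(N)}$.

## 4 Theoretical Analysis

We work under the three assumptions of Liu et al. (2022).

**Assumption 1** (smoothness). For each $\lambda\in[0,\Lambda]$, the gradient $\nabla\mathcal L_{\rm MAP}(\cdot;\lambda)$ is $L$-Lipschitz on $\mathbb R^n$.

**Assumption 2** (local error bound). For each $\lambda\in[0,\Lambda]$,

$$\|x-\hat x(\lambda)\|\le\sigma\|\nabla\mathcal L_{\rm MAP}(x;\lambda)\|\qquad\text{whenever }\|x-\hat x(\lambda)\|\le\delta.$$

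**Assumption 3** (Lipschitz path). The global minimizer $\hat x(\lambda)$ is unique and is a $C$-Lipschitz function of $\lambda\in[0,\Lambda]$.

Throughout, we write

$$\kappa=L\sigma,\qquad q=1-\frac\mu L=1-\frac1{2\kappa^2}.$$

**Remark 1.** We have $\kappa\ge1$, and the parameters of Algorithm 1 satisfy

$$\delta_0\le\frac{\delta}{2\kappa},\qquad \frac{C\Lambda}{N}\le\frac{\delta_0}2,\qquad q^{K_i/2}\,\delta\le\frac{\eta_i}2. \tag{1}$$

The proof uses nothing else about them.

**Theorem 1** (Liu et al., 2022). *Let Assumptions 1–3 hold. For every $\varepsilon>0$, the output of Algorithm 1 satisfies $\|x^{(N)}-\hat x(\Lambda)\|\le\varepsilon$.*

We outline the argument here and give it in full in Appendix A. Fix $\lambda$ and consider the potential

$$\|x-\hat x(\lambda)\|^2+\frac3\mu\Big(\mathcal L_{\rm MAP}(x;\lambda)-\mathcal L_{\rm MAP}(\hat x(\lambda);\lambda)\Big).$$

Inside the ball of Assumption 2, a gradient step may increase the first term, but the second term falls by enough to shrink the sum by the factor $q$. Any point with potential at most $\delta^2$ lies in that ball, so the contraction can simply be repeated. The inequalities (1) ensure that every stage starts at such a point.

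The table compares this argument with the original one, using the numbering of Liu et al. (2022) in the middle column.

| Ingredient | Original proof | This proof |
|---|---|---|
| Consequences of smoothness | Lemma 2 and bounds on the gradient | the Taylor bounds (2) |
| Local PL inequality | Remark 1(ii) | not needed |
| Geometric decay | of the loss, Eq. (9) | of the potential, Eq. (4) |
| Conversion from loss to distance | Eq. (10) and five inequalities leading to Eq. (11) | not needed |
| Step-length estimate for staying in the ball | end of Lemma 3 | not needed |
| Induction over stages | used | used |

## 5 Conclusion

The global guarantee for cascade optimization follows from one contraction inequality within each stage and one triangle inequality between stages. The same reasoning permits fewer stages when $\kappa$ is large (Appendix B). We have not determined whether the resulting dependence on $\sqrt\kappa$ is optimal.

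## A Omitted Proofs

### A.1 Proof of Remark 1

The gradient vanishes at $\hat x(\lambda)$. At a point at distance $\delta$ from it, Assumptions 1 and 2 therefore give $\delta\le\sigma L\delta$, so $\kappa\ge1$. Substituting $\mu=L/(2\kappa^2)$ gives

$$\delta_0=\frac{\delta}{2\kappa\sqrt{2\kappa^2-1}}\le\frac\delta{2\kappa}.$$

The other two inequalities in (1) restate $N\ge2\Lambda C/\delta_0$ and $K_i\ge2\log(2\delta/\eta_i)/\log(1/q)$. $\square$

### A.2 Proof of Theorem 1

We need one lemma, which handles a single stage.

**Lemma 1.** *Let Assumptions 1 and 2 hold, fix $\lambda\in[0,\Lambda]$, and let $x_{k+1}=x_k-\frac1L\nabla\mathcal L_{\rm MAP}(x_k;\lambda)$. If $\|x_0-\hat x(\lambda)\|\le\delta/(2\kappa)$, then $\|x_k-\hat x(\lambda)\|\le q^{k/2}\delta$ for all $k\ge0$.*

*Proof of Lemma 1.* Put $u_k=x_k-\hat x(\lambda)$ and

$$F(u)=\tfrac1L\big(\mathcal L_{\rm MAP}(\hat x(\lambda)+u;\lambda)-\mathcal L_{\rm MAP}(\hat x(\lambda);\lambda)\big).$$

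Then $F\ge0$, $F(0)=0$, $\nabla F(0)=0$, and $\nabla F$ is $1$-Lipschitz. With $g=\nabla F(u)$, a step sends $u$ to $u^+=u-g$. Assumption 2 says that $\|u\|\le\kappa\|g\|$ whenever $\|u\|\le\delta$.

Integrating $\nabla F$ along a segment gives the Taylor bound

$$|F(w)-F(v)-\langle\nabla F(v),w-v\rangle|\le\tfrac12\|w-v\|^2.$$

For $(v,w)=(0,u)$, $(u,u^+)$, and $(u,0)$, it yields, respectively,

$$2F(u)\le\|u\|^2,\qquad 2F(u^+)\le2F(u)-\|g\|^2,\qquad -2\langle g,u\rangle\le\|u\|^2-2F(u). \tag{2}$$

Define $V(u)=\|u\|^2+6\kappa^2F(u)$. By $F\ge0$, $\kappa\ge1$, and the first inequality in (2), every $u$ satisfies

$$\|u\|^2\le V(u)\le4\kappa^2\|u\|^2. \tag{3}$$

If $V(u)\le\delta^2$, then $\|u\|\le\delta$, and

$$
\begin{aligned}
V(u^+)-V(u)&=-2\langle g,u\rangle+\|g\|^2+6\kappa^2\big(F(u^+)-F(u)\big)\\
&\overset{(a)}{\le}\|u\|^2-2F(u)-(3\kappa^2-1)\|g\|^2\\
&\overset{(b)}{\le}-\|u\|^2-2F(u)\\
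&\overset{(c)}{\le}-\frac{\|u\|^2}{2\kappa^2}-3F(u)=-\frac{V(u)}{2\kappa^2}.
\end{aligned}\tag{4}
$$

Here (a) uses the last two inequalities in (2), (b) uses $(3\kappa^2-1)\|g\|^2\ge2\kappa^2\|g\|^2\ge2\|u\|^2$, and (c) uses $F(u)\le\frac12\|u\|^2$ and $\kappa\ge1$.

Thus $V(u)\le\delta^2$ implies $V(u^+)\le qV(u)$. Since $V(u_0)\le\delta^2$ by (3), iterating gives $\|u_k\|^2\le V(u_k)\le q^k\delta^2$. $\square$

*Proof of Theorem 1.* Put $\lambda_0=0$. Suppose that $\|x^{(i-1)}-\hat x(\lambda_{i-1})\|\le\delta_0/2$, which is true for $i=1$ because $x^{(0)}=\hat x(0)$. By Assumption 3 and (1),

$$\|x^{(i-1)}-\hat x(\lambda_i)\|\le\frac{\delta_0}2+\frac{C\Lambda}N\le\delta_0\le\frac\delta{2\kappa}.$$

Lemma 1 and (1) then give

$$\|x^{(i)}-\hat x(\lambda_i)\|\le q^{K_i/2}\delta\le\eta_i/2.$$

For $i<N$, this is the hypothesis for the next stage. For $i=N$, it reads $\|x^{(N)}-\hat x(\Lambda)\|\le\varepsilon/2\le\varepsilon$. $\square$

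## B Cascade Optimization with Fewer Stages

**Theorem 2.** *Theorem 1 also holds when Algorithm 1 uses $\delta_0=\delta/\sqrt{8\kappa}$, so that $N=[2\sqrt{8\kappa}\,\Lambda C/\delta]+1$.*

*Proof of Theorem 2.* In the notation of Lemma 1, let $W(u)=\|u\|^2+14\kappa F(u)$. By (2), we have $\|u\|^2\le W(u)\le8\kappa\|u\|^2$. If $W(u)\le\delta^2$, then $\|u\|\le\kappa\|g\|$, so Cauchy–Schwarz and (2) give

$$W(u^+)-W(u)\le2\|u\|\|g\|+(1-7\kappa)\|g\|^2\le-4\kappa\|g\|^2\le-\frac4\kappa\|u\|^2\le-\frac{W(u)}{2\kappa^2}.$$

Hence Lemma 1 holds with starting radius $\delta/\sqrt{8\kappa}$. The proof of Theorem 1 now applies with this radius in place of $\delta/(2\kappa)$. $\square$

The original choice is $N=[4\kappa\sqrt{2\kappa^2-1}\,\Lambda C/\delta]+1$. When $\kappa$ is near $1$, the original $\delta_0$ exceeds $\delta/\sqrt{8\kappa}$, which is why Appendix A uses $V$ rather than $W$.

## C Cascade Optimization for $z$

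Appendix A applies to any family of losses satisfying Assumptions 1–3. Suppose that the family $z\mapsto\mathcal L_{\rm MAP}(G(z);\lambda)$ satisfies them, with minimizers $z^*(\lambda)$. Then Algorithm 1, run in the variable $z$ from $z^*(0)=G^{-1}(y)$, returns a point within $\varepsilon$ of $z^*(\Lambda)$. This is the latent-variable guarantee of Liu et al. (2022, Theorem 2).
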